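# A nearly quadratic lower bound in fixed dimension for the direction search of a nonsmooth multiobjective descent method

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the worst-case cost of the direction search in the descent method of Tang, He, Jian and Chao for nonsmooth multiobjective optimization on Riemannian manifolds. Each pass of the search solves a quadratic program and adds one subgradient for every objective that fails a descent test. There are at most $O((L/\delta)^2)$ passes, where $L$ bounds the subgradients and $\delta$ is the tolerance. We show that no smaller exponent is valid in all dimensions, even for two convex objectives and with constants depending on the dimension. For every $\gamma\in(0,1)$ there is a dimension $d=O(\gamma^{-2})$ in which, for each large $L/\delta$, two piecewise linear sublinear functions with suitable initial subgradients force $\Omega_\gamma((L/\delta)^{2-\gamma})$ passes at the origin. The example carries over to every manifold of dimension at least $d$ when the sampling radius is small enough. In contrast, for one sublinear function on $\mathbb R^d$, such as the maximum of these two, the search at the origin makes only polylogarithmically many passes.

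**AMS classification:** 65K05; 90C29; 90C60

## 1. Introduction

Descent methods for multiobjective optimization look for a direction along which all objectives decrease. For smooth objectives, one quadratic program gives such a direction [1]. For nonsmooth objectives, subgradients from nearby points have to be collected first. Gebken and Peitz [2] did this by extending a procedure of Mahdavi-Amiri and Yousefpour [3]. Tang, He, Jian and Chao [4] carried the method to Riemannian manifolds, using the $\varepsilon$-subdifferential of [5].

The direction search of [2, 4] keeps every subgradient it has found. In each pass it computes the shortest vector in their convex hull and tests the opposite direction. It then adds a new subgradient for each objective that fails the test. The proof of [4, Lemma 4.2] bounds the number of passes by $O((L/\delta)^2\log(L/\delta))$, and Novikoff's argument for the perceptron [6] removes the logarithm. The quadratic bound is attained by orthonormal subgradients, as in the standard example for the Frank–Wolfe method [7], but that example has as many dimensions as passes. On a given manifold one might expect far fewer passes, especially for convex objectives. Indeed, a center-of-gravity search in $\mathbb R^d$ needs only $O(d\log(L/\delta))$ cuts [8].

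The existing lower bounds do not decide this question. Kornowski [9] proved a tight oracle bound for zero-respecting algorithms, using a nonconvex function in a dimension that grows with the accuracy. In [10, 11], deterministic algorithms are shown to need exponentially many queries in the dimension, again on nonconvex functions. Gebken [12] showed that the bisection which locates a new subgradient may fail to terminate, but this concerns the cost of a single pass. The exponential examples for Wolfe's minimum-norm algorithm [13, 14] have growing dimension, and that algorithm discards vectors.

In view of these results, we ask how far the bound on the number of passes can be improved in fixed dimension. Our main result is that, in any dimension $d\ge2601k^2$ and for each large $L/\delta$, two piecewise linear sublinear objectives with suitable initial subgradients force
$$\Omega_k\big((L/\delta)^{2-16/(k+8)}\big)$$
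passes in one call. Every bisection succeeds at its first trial, and the run is the same wherever the trial ray is sampled. To the best of our knowledge, no polynomial lower bound was known for sublinear objectives in a Euclidean space of fixed dimension.

The cause is the rule that *each* failing objective contributes a subgradient. For comparison, we prove a bound of $O(\log^{3d}(L/\delta))$ passes for convex objectives on $\mathbb R^d$, with $d$ fixed, when only the worst objective contributes and it is sampled at the trial point. Thus the additional subgradients can raise the cost from polylogarithmic to nearly quadratic. The choice between one cut and several cuts per iteration is classical in stochastic programming [15], where the functions are summed. Our construction uses a counter, in the tradition of Klee and Minty [16], and the locality of the Hilbert curve [17].

The rest of the paper has four sections. Section 2 recalls the direction search and two elementary facts. Section 3 constructs the objectives. Section 4 proves the lower bound, its Riemannian version and the comparison bound. Section 5 discusses their scope.

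## 2. Preliminaries

Let $\mathcal M$ be a $d$-dimensional Riemannian manifold with a retraction $R$ and a vector transport $\mathcal T$ satisfying the assumptions of [4]. Put $\beta_\eta=\|\eta\|/\|{\rm D}R_x(\eta)[\eta]\|$, with $\beta_0=1$. For a locally Lipschitz function $f$ with Clarke subdifferential $\partial f$, the set $\partial_\varepsilon f(x)$ is the closed convex hull of the sets
$$\beta_\eta^{-1}\mathcal T_\eta^{-1}\partial f(R_x(\eta)),\qquad\|\eta\|\le\varepsilon .$$
On $\mathbb R^d$ we always take $R_x(\eta)=x+\eta$ and the identity transport. A function on $\mathbb R^d$ is *sublinear* if it is convex and positively homogeneous.

Given objectives $f_1,\dots,f_m$, a point $x$, and parameters $\varepsilon,\delta>0$ and $c\in(0,1)$, the direction search of [4] is as follows.

**Procedure $\mathcal P_{\rm dd}$.**

- **Step 0.** Choose $\xi^j\in\partial_\varepsilon f_j(x)$ for each $j$. Put $W_0=\{\xi^1,\dots,\xi^m\}$ and $s=0$.
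- **Step 1.** Let $p_s$ be the shortest vector in ${\rm conv}\,W_s$.
- **Step 2.** Stop if $\|p_s\|\le\delta$. Otherwise put $u_s=-p_s/\|p_s\|$.
- **Step 3.** Put $I_s=\{j: f_j(R_x(\varepsilon u_s))>f_j(x)-c\varepsilon\|p_s\|\}$. Stop if $I_s=\emptyset$.
- **Step 4.** For each $j\in I_s$, find $\eta=\vartheta u_s$ with $0<\vartheta\le\varepsilon$ and $\xi\in\beta_\eta^{-1}\mathcal T_\eta^{-1}\partial f_j(R_x(\eta))$ such that $\langle\xi,u_s\rangle>-c\|p_s\|$.
- **Step 5.** Add these vectors to $W_s$ to form $W_{s+1}$, increase $s$, and return to Step 1.

In [4], Step 4 is a bisection whose first trial is $\vartheta=\varepsilon/2$. A *pass* is an iteration that reaches Step 5, and $N$ denotes the number of passes. Arithmetic is exact.

We assume that all vectors in the sets $\partial_\varepsilon f_j(x)$ have norm at most $L$, where $L>\delta$, and write
$$Q=\frac{L}{(1-c)\delta},\qquad w_s=\frac{p_s}{\|p_s\|^2}.$$
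Recall that $p\in{\rm conv}\,W$ is the shortest vector of this set if and only if
$$\langle\xi,p\rangle\ge\|p\|^2\quad\text{for all }\xi\in W.\tag{1}$$
The next lemma is the perceptron argument.

**Lemma 2.1.** *Consecutive passes satisfy $\|w_{s+1}\|^2\ge\|w_s\|^2+(1-c)^2/L^2$. Consequently, $N\le Q^2$.*

*Proof.* By (1), $\langle p_s,p_{s+1}\rangle\ge\|p_{s+1}\|^2$, which means $\langle w_s,w_{s+1}-w_s\rangle\ge0$. A vector $\xi$ added in pass $s$ satisfies $\langle\xi,w_s\rangle<c$ and $\langle\xi,w_{s+1}\rangle\ge1$. Hence $\|w_{s+1}-w_s\|\ge(1-c)/L$, and the first claim follows. The second follows from $1/L\le\|w_s\|<1/\delta$. ∎

We also need a standard property of the Hilbert curve; see [17] for sharper constants.

**Lemma 2.2.** *For each integer $B\ge2$ there is a map $h:\{0,\dots,B-1\}\to\mathbb Z^2$ with $h(0)=0$ such that $\rho(q,q'):=\|h(q)-h(q')\|^2$ satisfies*
$$1\le\rho(q,q')\le20|q-q'|\qquad(q\ne q').\tag{2}$$

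*Proof.* Enumerate a sufficiently large dyadic square grid in Hilbert order. Each aligned block of $4^e$ consecutive points fills a $2^e\times2^e$ subgrid, and consecutive blocks are adjacent along a side. Let $e\ge0$ be minimal with $|q-q'|\le4^e$. Then $q$ and $q'$ lie in the same block or in consecutive blocks, so $\rho(q,q')\le5\cdot4^e\le20|q-q'|$. ∎

## 3. Two objective functions with a long direction search

In this section we prescribe a long sequence of vectors $w_s$ and then build subgradients that generate it. A subgradient $\xi$ is described by its *cut*, the function $s\mapsto\langle\xi,w_s\rangle-1$.

The difficulty is that a sublinear objective always returns its most negative cut. The cuts needed late in the run tend to be the most negative ones early in the run. We therefore split such a cut into two halves and give one half to each objective. When one objective has to return a particular half, the negative values of all other split cuts are carried by the other objective, where a deeper cut hides them. Lemma 2.2 allows this to be done in a dimension independent of the length of the run.

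Fix integers $k\ge1$ and $B\ge2$, and put $r=2k+2$. Constants in $O_k(\cdot)$ depend only on $k$. For $0\le n<B^k$, let $n_1,\dots,n_k$ be the base-$B$ digits of $n$, with $n_1$ the least significant. For $t\ge1$, let $\nu(t)$ be the position of the lowest nonzero digit of $t$. Put
$$\Delta_l(n,t)=\sum_{l'>l}\rho(n_{l'},t_{l'}),\qquad0\le l\le k .$$
These numbers are integers, and $1\le\Delta_0(n,t)\le20kB$ for $n\ne t$.

**Definition 3.1.** The *states* are the following pairs $(n,i)$, in lexicographic order:

- the *initial* states $(0,i)$ with $-r\le i\le-1$;
- for $0\le n\le B^k-2$, the pairs $(n,i)$ with $i\in\{0,1,\dots,2\nu(n+1)\}\cup\{r-1\}$;
- the *final* state $(B^k-1,0)$.

We call $n$ the *counter* and $i$ the *type*. A function of the counter is also regarded as a function of the state.

There are at least $B^k$ nonfinal states, and each will correspond to one pass. By construction,
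$$\text{a state of type }2l+1\text{ or }2l+2,\text{ where }1\le l<k,\text{ has }n_l=B-1.\tag{3}$$

For $1\le l\le k$ and $0\le t<B^k$, define
$$a_{l,t}(n)=n_l-t_l-\tfrac1{40}\rho(n_l,t_l)+3B\Delta_l(n,t).$$
For $t\ge1$ and $l=\nu(t)$, define
$$\pi_t(n)=2\chi_{l,t_l-1}(n)\Big[\rho\big(\lfloor n_l/80\rfloor,\lfloor(t_l-1)/80\rfloor\big)-1\Big]+2\Delta_l(n,t).$$
Here $\chi_{l,e}(n)$ equals $1$ if $n_1=\dots=n_{l-1}=B-1$ and $n_l\equiv e\pmod{80}$, and equals $0$ otherwise.

**Lemma 3.2.**

*(i) If $t_l=0$, then $a_{l,t}\ge0$, and $a_{l,t}(n)\ge1/2$ whenever $n_l=B-1$.*

*(ii) For $t\ge1$, we have $\pi_t(t-1)=-2$, and $\pi_t(n)\ge0$ for $n\ne t-1$.*

*(iii) Let $t\ge1$ and $a=a_{\nu(t),t}$. Then $\pi_t(n)\le a(n)$ for $n\ge t-1$. Moreover, $a\ge-2B$ and $a-\pi_t\ge-2B$ everywhere.*

*Proof.* Write $\Delta=\Delta_l(n,t)$. By (2),
$$|a_{l,t}(n)-(n_l-t_l)|\le\tfrac12|n_l-t_l|\quad\text{if }\Delta=0,\tag{4}$$
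$$a_{l,t}(n)\ge3B\Delta-\tfrac32B\ge\tfrac12B+2\Delta\quad\text{if }\Delta\ge1.\tag{5}$$
These inequalities give (i).

Now let $l=\nu(t)$, and let $P$ denote the first summand of $\pi_t(n)$. If the indicator vanishes, then $P=0$. Otherwise $n_l=t_l-1+80q$ for an integer $q$, and (2) gives
$$-2\le P\le\tfrac12|n_l-t_l+1|-2,\tag{6}$$
with $P\ge0$ if $q\ne0$. Thus $\pi_t(n)<0$ exactly when the indicator is $1$, $q=0$ and $\Delta=0$. These conditions say that $n=t-1$, which proves (ii).

In all cases $P\le B/2$. If $\Delta\ge1$, then (5) gives $a(n)\ge\pi_t(n)\ge0$. Suppose that $\Delta=0$. Then $a(n)\ge-3B/2$ by (4), which gives the last two bounds in (iii). If $n=t-1$, then $a(n)\ge-3/2>\pi_t(n)$. If $n\ge t$, then $n_l\ge t_l$, and (4) and (6) give $\pi_t(n)\le(n_l-t_l)/2\le a(n)$. ∎

Next we define a potential on the states. Put
$$\mu_l=40r(1+120B)^{l-1},\qquad M=\mu_{k+1},\qquad z(n,i)=\min\{i,0\},$$
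$$\phi(n,i)=\sum_{l=1}^k\mu_ln_l+|i|+(M+1)z(n,i).$$
Then $\phi(0,i)=Mi$ at the initial states, and $0\le\phi\le M$ at all other states.

For an initial state $\tau$, put $b_\tau=(\phi-\phi(\tau))/M$. For any other state $\tau=(t,i)$, put
$$b_\tau(n,i')=|i'|-i+r\Delta_0(n,t).$$
The coefficient of $\rho(n_l,t_l)$ in $\sum_{l'}\mu_{l'}a_{l',t}$ is $-\mu_l/40+3B\sum_{l'<l}\mu_{l'}=-r$. Hence, for noninitial $\tau=(t,i)$,
$$\phi-\phi(\tau)=(M+1)z+\sum_{l=1}^k\mu_la_{l,t}+b_\tau.\tag{7}$$

We now place the states in a Euclidean space. Let $\psi(n)\in\mathbb R^{324k+1}$ have the following entries:

- the constant $1$;
- for each $l$, the number $n_l$, the two coordinates of $h(n_l)$, and $\|h(n_l)\|^2$;
- for each $l$ and each residue $e$ modulo $80$, the products of $\chi_{l,e}(n)$ with $1$, with the two coordinates of $h(\lfloor n_l/80\rfloor)$, and with $\|h(\lfloor n_l/80\rfloor)\|^2$.

For $\sigma=(n,i)$, let $\Psi_\sigma$ consist of $2r$ blocks, one for each type, with $\psi(n)$ in block $i$ and zeros elsewhere. Put $A=\max_\sigma\|\Psi_\sigma\|$, so that $1\le A=O_k(B)$. Define
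$$\lambda_\sigma=2+\frac{\phi(\sigma)}{rM}\in[1,3],\qquad w_\sigma=\Big(\frac{\Psi_\sigma}{5A},\ \lambda_\sigma\sqrt{rM}\Big).$$
These vectors have $(4k+4)(324k+1)+1\le2601k^2$ coordinates, and
$$\|w_\sigma\|=O_k(B^{k/2}).\tag{8}$$

Let $K_\tau(\sigma)=\langle w_\tau,w_\sigma-w_\tau\rangle$. Then
$$K_\tau=\lambda_\tau(\phi-\phi(\tau))+e_\tau,\qquad e_\tau(\sigma)=\frac{\langle\Psi_\tau,\Psi_\sigma-\Psi_\tau\rangle}{25A^2}.$$
Put $\tilde b_\tau=b_\tau+e_\tau/(\lambda_\tau M)$ for initial $\tau$, and $\tilde b_\tau=b_\tau+e_\tau/\lambda_\tau$ otherwise. Then
$$\tilde b_\tau(\tau)=0,\qquad|\tilde b_\tau-b_\tau|\le0.1,\tag{9}$$
and by (7),
$$K_\tau=\begin{cases}\lambda_\tau M\tilde b_\tau,&\tau\text{ initial},\\[2pt] \lambda_\tau\big[(M+1)z+\sum_{l=1}^k\mu_la_{l,t}+\tilde b_\tau\big],&\tau=(t,i)\text{ noninitial}.\end{cases}\tag{10}$$
We also write $a_{0,t}=\tilde b_{(t,0)}$. This function vanishes at $(t,0)$ and is at least $0.9$ at every other state.

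To *split* a function $a$ along a function $\pi$ at the types $(i,i')$ means to write $a=a^++a^-$ according to the following table.

| | type $i$ | type $i'$ | other types |
|---|---|---|---|
| $a^+$ | $\pi$ | $a-\pi$ | $0$ |
| $a^-$ | $a-\pi$ | $\pi$ | $a$ |

**Definition 3.3.** The two *starting cuts* are $\alpha^1_*=0$ and $\alpha^2_*=\tilde b_{(0,-r)}$. Each nonfinal state $\sigma$ receives two cuts $\alpha^1_\sigma$ and $\alpha^2_\sigma$ by the following rules.

- **(C1)** For $1\le t<B^k$, split $a_{\nu(t),t}$ along $\pi_t$ at the types $(0,r-1)$. Put $\alpha^1_{(t-1,0)}=a^+$ and $\alpha^2_{(t-1,r-1)}=a^-$.
- **(C2)** For $1\le t<B^k$ and $0\le l<\nu(t)$, let $(n,i)=(t-1,2l+1)$. For $t=0$ and $0\le l\le k$, let $(n,i)=(0,2l-r)$. In both cases, split $40kB\,a_{l,t}$ along $\Delta_0(\cdot,n)-1$ at the types $(i,i+1)$. Put $\alpha^1_{(n,i)}=a^+$ and $\alpha^1_{(n,i+1)}=a^-$.
- **(C3)** Let $\alpha^1_{(n,r-1)}$ equal $3B(\Delta_0(\cdot,n)-1)$ at states of type $r-1$, and $0$ at all other states.
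- **(C4)** Put $\alpha^2_{(0,-1)}=4^rBz$. Any other nonfinal state $\sigma$ whose type is not $r-1$ has a successor $\tau=(n,i)$ with the same counter. Put $\alpha^2_\sigma=4^{r-i}B\,\tilde b_\tau$.

The next lemma says that old cuts stay satisfied, that each cut is selected at its own state, and that the available cuts certify the next state.

**Lemma 3.4.** *The following hold for $j=1,2$.*

*(i) We have $\alpha^j_*\ge0$, and $\alpha^j_\sigma(\tau)\ge0$ whenever $\tau>\sigma$.*

*(ii) For every nonfinal $\sigma$, we have $\alpha^j_\sigma(\sigma)\le-1$, and $\alpha^j_\sigma(\sigma)<\alpha^j_{\sigma'}(\sigma)$ for all nonfinal $\sigma'\ne\sigma$.*

*(iii) Each $K_\tau$ is a nonnegative combination of $\alpha^2_*$ and the cuts of states preceding $\tau$, with coefficients summing to at most $\|w_\tau\|^2$.*

*Proof.* The starting cuts are nonnegative by (9). We first locate the negative values of the other cuts.

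Consider (C1). By Lemma 3.2(ii) and (iii), both halves are at least $-2B$ everywhere. Each equals $-2$ at its own state and is nonnegative at all later states. Apart from its own state, $a^+$ can be negative only at states of type $r-1$. Among the states of type $r-1$, the half $a^-$ is negative only at its own state.

In (C2), the function being split is nonnegative. We claim that it is at least $\Delta_0(\cdot,n)-1$ at all states of types $i$ and $i+1$. If $i<0$, these states have counter $0$, so $\Delta_0(\cdot,n)-1=-1$ there. If $i>0$, then $a_{l,t}\ge1/2$ at these states. For $l\ge1$ this follows from (3) and Lemma 3.2(i), and for $l=0$ it follows from (9). Since $\Delta_0\le20kB$, the claim holds. Hence each cut from (C2) is negative only at its own state, where it equals $-1$.

A cut from (C3) is negative only at its own state, where it equals $-3B$.

Finally, consider a cut from (C4) whose state has successor $(n,i)$. By (9) and the definitions of $b_\tau$ and $z$, it can be negative only at states $(n,i')$ with $i'<i$. At such a state its value is at least
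$$-1.1\cdot4^{r-i}B\,(i-i').\tag{11}$$
If $(n,i')$ is its own state, its value is at most
$$-0.9\cdot4^{r-i}B\,(i-i')<-2B.\tag{12}$$

These observations prove (i) and the first assertion of (ii). For the second assertion, take $j=1$ first. If $\sigma$ is not of type $r-1$, then $\alpha^1_\sigma$ is the only cut with superscript $1$ that is negative at $\sigma$. If $\sigma$ is of type $r-1$, then $\alpha^1_\sigma(\sigma)=-3B$, and all competing values are at least $-2B$.

Now take $j=2$. If $\sigma$ is of type $r-1$, then $\alpha^2_\sigma$ is the only cut with superscript $2$ that is negative at $\sigma$. Otherwise, (12) shows that it lies below all cuts from (C1). It also lies below the other cuts from (C4), by (11) and (12), because $q4^{-q}$ at least halves when the positive integer $q$ increases by one. This proves (ii).

For (iii), we use (10). If $\tau$ is initial, then $\tilde b_\tau$ is $\alpha^2_*$ or a multiple of a cut of the preceding state. Let $\tau=(t,i)$ be noninitial. The terms of (10) are obtained as follows.

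- The function $z$ is a multiple of $\alpha^2_{(0,-1)}$.
- Let $t'$ be obtained from $t$ by setting the digits below position $l$ to zero. Then $a_{l,t}=a_{l,t'}$, and either $t'=0$ or $l\le\nu(t')$. So a multiple of this function was split in (C1) or (C2), and both halves belong to states preceding $(t',0)\le\tau$.
- If $i>0$, then $\tilde b_\tau$ is a multiple of a cut of the preceding state. If $i=0$, it equals $a_{0,t}$, a multiple of which was split in (C2) at states preceding $\tau$.

All scaling factors in Definition 3.3 are at least $1$. Hence, for every $\tau$, the coefficients sum to at most
$$\lambda_\tau\Big(M+3+2\sum_{l=1}^k\mu_l\Big)\le2\lambda_\tau M\le\lambda_\tau^2rM\le\|w_\tau\|^2.\qquad∎$$

It remains to turn the cuts into vectors.

**Lemma 3.5.** *For each cut $\alpha$, including the starting cuts, there is a vector $\xi(\alpha)$ of norm $O_k(B^4)$ such that*
$$\langle\xi(\alpha),w_\sigma\rangle=1+\alpha(\sigma)\quad\text{for all states }\sigma.\tag{13}$$
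*These vectors can be chosen so that, for each state $\tau$, the shortest vector in the convex hull of*
$$W_\tau=\{\xi(\alpha^1_*),\xi(\alpha^2_*)\}\cup\{\xi(\alpha^j_\sigma):\sigma<\tau,\ j=1,2\}$$
*is $p_\tau=w_\tau/\|w_\tau\|^2$.*

*Proof.* Say that a function on the states has *size* at most $S$ if it equals $\sigma\mapsto\langle g,\Psi_\sigma\rangle$ for some $g$ with $\|g\|\le S$. Setting a function to zero on some of the types does not increase its size.

Expanding $\|h(n_l)-h(q)\|^2$ shows that $\rho(n_l,q)$ has size $O_k(B)$. In the same way, $\pi_t$ has size $O_k(B)$. The functions $1$, $z$, $\phi/M$ and $e_\tau$ have size $O_k(1)$. Therefore $\tilde b_\tau$ has size $O_k(B)$, and $a_{l,t}$ has size $O_k(B^2)$. By Definition 3.3, each function $1+\alpha$ is represented by a vector $g$ of norm $O_k(B^3)$.

Let $\xi(\alpha)$ be the orthogonal projection of $(5Ag,0)$ onto the span $E$ of the vectors $w_\sigma$. This gives (13) and the norm bound.

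Write $K_\tau=\sum_\alpha\theta_\alpha\alpha$ as in Lemma 3.4(iii). Since $\alpha^1_*=0$, we have
$$w_\tau=\sum_\alpha\theta_\alpha\xi(\alpha)+\Big(\|w_\tau\|^2-\sum_\alpha\theta_\alpha\Big)\xi(\alpha^1_*).$$
Indeed, both sides lie in $E$, and by (13) both have inner product $\|w_\tau\|^2+K_\tau(\sigma)$ with every $w_\sigma$. Dividing by $\|w_\tau\|^2$ shows that $p_\tau\in{\rm conv}\,W_\tau$. By (13) and Lemma 3.4(i), every $\xi\in W_\tau$ satisfies $\langle\xi,p_\tau\rangle\ge\|p_\tau\|^2$. The claim now follows from (1). ∎

## 4. Complexity analysis

We first show that $\mathcal P_{\rm dd}$ visits all the states of Section 3. We then transfer the example to manifolds and compare it with a search that adds one subgradient per pass.

**Theorem 4.1.** *For each integer $k\ge1$ there are constants $\kappa_k,\Lambda_k>0$ with the following property. Let $d\ge2601k^2$ and $L/\delta\ge\Lambda_k$. Then there are $L$-Lipschitz, piecewise linear, sublinear functions $f_1,f_2$ on $\mathbb R^d$ and vectors $\xi^j\in\partial f_j(0)$ such that $\mathcal P_{\rm dd}$, started at $x=0$ with $W_0=\{\xi^1,\xi^2\}$, makes*
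$$N\ge\kappa_k\,(L/\delta)^{2-\frac{16}{k+8}}\tag{14}$$
*passes. This holds for all $\varepsilon>0$ and $c\in(0,1)$. In Step 4, every $\vartheta\in(0,\varepsilon]$ succeeds and gives the same vector.*

*Proof.* Embed the construction in $\mathbb R^d$ and put
$$\xi^j=\xi(\alpha^j_*),\qquad f_j(y)=\max\Big\{\langle\xi^j,y\rangle,\ \max_\sigma\langle\xi(\alpha^j_\sigma),y\rangle\Big\}.$$
Suppose for the moment that $\delta<\|p_\tau\|$ for all states $\tau$. We show by induction that the successive sets in the procedure are the sets $W_\tau$. This is true at the first state.

Suppose that the current set is $W_\tau$, with $\tau$ nonfinal. By Lemma 3.5, Step 1 returns $p_\tau$. For $u_\tau=-p_\tau/\|p_\tau\|$, equation (13) gives
$$\langle\xi(\alpha),u_\tau\rangle=-\|p_\tau\|(1+\alpha(\tau)).$$
By Lemma 3.4, the only piece of $f_j$ that is active on the open ray through $u_\tau$ has gradient $\xi(\alpha^j_\tau)$. Moreover,
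$$f_j(u_\tau)=\langle\xi(\alpha^j_\tau),u_\tau\rangle\ge0>-c\|p_\tau\|.\tag{15}$$
Thus both objectives fail the test in Step 3. For every $\vartheta$, Step 4 returns $\xi(\alpha^1_\tau)$ and $\xi(\alpha^2_\tau)$. This completes the induction and shows that $N\ge B^k$.

Now multiply both functions and all the vectors $\xi(\alpha)$ by a common factor, so that the largest of these vectors has norm $L$. By (8) and Lemma 3.5, the rescaled shortest vectors have norm at least $L/(C_kB^{4+k/2})$, for a constant $C_k$. Choose the largest integer $B$ with $C_kB^{4+k/2}<L/\delta$. If $L/\delta$ is large enough, then $B\ge2$, and
$$B^k\ge2^{-k}\big(L/(C_k\delta)\big)^{2k/(k+8)}.$$
This proves (14). ∎

Taking $k=\lceil16/\gamma\rceil$ gives the exponent $2-\gamma$ in dimension $O(\gamma^{-2})$. Repeating $f_2$ gives the same bound for every $m\ge2$.

**Remark 1.** The choice in Step 0 can be forced. For given $\varepsilon$ and $c$, replace $f_j$ by
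$$\max\{f_j(y),\ \langle\xi^j,y\rangle+c\varepsilon\delta/2,\ -2L\varepsilon\}.$$
This function is convex, piecewise affine and bounded below. It is differentiable at $0$, with gradient $\xi^j$. For nonfinal $\tau$, the two new pieces are negative at $\varepsilon u_\tau/2$ and at $\varepsilon u_\tau$, and by (15) the descent test still fails. Hence (14) holds for the first iteration of the algorithm of [4] started at $0$, when Step 0 uses the gradients at the current point. Every subgradient requested in these passes is then unique.

**Corollary 4.2.** *Let $\mathcal M$ have dimension at least $2601k^2$. Fix $x\in\mathcal M$, $c\in(0,1)$, and $L,\delta$ with $L/\delta\ge\Lambda_k$. For every sufficiently small $\varepsilon>0$, there are two bounded locally Lipschitz objectives on $\mathcal M$ with the following properties.*

*(i) Their pullbacks by $R_x$ agree near $0_x$ with piecewise linear sublinear functions.*

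*(ii) Their $\varepsilon$-subgradients at $x$ have norm at most $2L$.*

*(iii) With the bisection of [4] and suitable initial subgradients, $\mathcal P_{\rm dd}$ at $x$ satisfies (14).*

*Proof.* Identify $T_x\mathcal M$ isometrically with $\mathbb R^d$. The map $R_x$ is a diffeomorphism near $0_x$. By the chain rule, a gradient $\zeta$ of the pullback at $\eta$ enters Step 4 as $S(\eta)\zeta$, where
$$S(\eta)=\beta_\eta^{-1}\mathcal T_\eta^{-1}\big({\rm D}R_x(\eta)^*\big)^{-1}.$$
Note that $S(\eta)$ tends to the identity as $\eta\to0$.

In the functions of Theorem 4.1, keep $\xi^j$ and replace each $\xi(\alpha^j_\sigma)$ by $S(\varepsilon u_\sigma/2)^{-1}\xi(\alpha^j_\sigma)$. Compose the resulting functions with $R_x^{-1}$, and multiply them by a fixed smooth cutoff that equals $1$ near $x$. Then (i) holds, and (ii) holds for small $\varepsilon$.

The uniqueness of the active pieces and the failure of the descent tests are expressed by finitely many strict inequalities at the unit vectors $u_\tau$. They therefore persist for small $\varepsilon$. The first bisection trial then returns exactly $\xi(\alpha^j_\tau)$, which is accepted by (15). The induction in Theorem 4.1 now applies unchanged. ∎

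To identify the cause of the lower bound, consider the following replacement for Step 4 on $\mathbb R^d$.

- **Step 4′.** Choose one index $j$ maximizing $f_j(x+\varepsilon u_s)-f_j(x)$, and take one vector $\xi_s\in\partial f_j(x+\varepsilon u_s)$.

The proof below combines an induction on the number of active vectors with the usual volume argument for cutting planes.

**Theorem 4.3.** *Let $f_1,\dots,f_m$ be convex functions on $\mathbb R^d$. With Step 4′ in place of Step 4,*
$$N\le C_d\log^{3d}(2Q),$$
*where $C_d$ depends only on $d$. The same bound holds for the original procedure when $m=1$, the objective is sublinear and $x=0$.*

*Proof.* The second assertion follows from the first, since the subdifferential of a sublinear function is constant along each open ray. For the first, rescale so that $L=1$, and put
$$f(u)=\max_j\frac{f_j(x+\varepsilon u)-f_j(x)}{\varepsilon}.$$
This function is convex, $f(0)=0$, and $\xi_s\in\partial f(u_s)$. In every pass,
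$$\langle\xi_s,u_s\rangle\ge f(u_s)>-c\|p_s\|,$$
so Lemma 2.1 applies. Define
$$\ell_s(w)=\langle\xi_s,w\rangle-1,\quad v_s=-\ell_s(w_s),\quad F_s=f(u_s)+\|p_s\|,\quad\varphi_s=\tfrac12\|w_s\|^2.$$
Then $v_s>1-c$, $F_s\le\|p_s\|v_s$ and $1/Q<F_s\le2$. The subgradient inequality gives
$$-\|p_s\|\ell_t(w_s)=\|p_s\|+\langle\xi_t,u_s\rangle\le F_s-F_t+\|p_t\|v_t .$$
Since $\|p_s\|$ is nonincreasing, it follows that
$$-\ell_t(w_s)\le2v_t\qquad\text{if }s\le t\text{ and }F_s\le2F_t.\tag{16}$$

By (1) and Carathéodory's theorem for cones, we can fix for each pass a representation $w_s=\sum_\xi\theta_\xi\xi$ with at most $d$ terms, where $\theta_\xi>0$, $\xi\in W_s$ and $\langle\xi,w_s\rangle=1$. For every pass $s'$,
$$\sum_\xi\theta_\xi(\langle\xi,w_{s'}\rangle-1)=\langle w_s,w_{s'}-w_s\rangle\le\varphi_{s'}-\varphi_s.\tag{17}$$

Say that an interval $J$ of passes has *depth at most $q$* if, for each $s\in J$, the representation of $w_s$ uses at most $q$ vectors produced in passes of $J$. The whole run has depth at most $d$. An interval of depth $0$ contains at most one pass. Otherwise, for two of its passes $s'<s$, the left side of (17) would be nonnegative and the right side negative. It therefore suffices to divide an interval $J$ of depth at most $q\ge1$ into $O_d(\log^3(2Q))$ intervals of depth at most $q-1$.

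First divide $J$ into *phases*. A phase starting at $s_0$ continues as long as $F_t\ge F_{s_0}/2$, so there are $O(\log(2Q))$ phases. Set aside the single pass $s_0$, which has depth $0$. Divide the rest of the phase into *epochs*, on each of which $\varphi_s-\varphi_{s_0}$ varies by a factor of at most $2$. By Lemma 2.1, $O(\log(2Q))$ epochs suffice.

Let $s$ lie in an epoch, and apply (17) with $s'=s_0$. The vectors of $W_{s_0}$ contribute nonnegative terms. By (16), the representation of $w_s$ therefore contains a vector $\xi_t$, with $t=t(s)\in[s_0,s)$, such that
$$2d\,\theta_{\xi_t}v_t\ge\varphi_s-\varphi_{s_0}.$$
For $s'\ge s$ in the same epoch, all terms on the left of (17) are nonnegative, and the right side is at most $\varphi_s-\varphi_{s_0}$. Hence
$$0\le\ell_{t(s)}(w_{s'})\le2d\,v_{t(s)}.\tag{18}$$

Let $s_1$ be the first pass of the epoch. Let $s_{i+1}$ be the first pass $s>s_i$ of the epoch with $t(s)\ge s_i$, if there is one. These passes divide the epoch into intervals. In the interval starting at $s_i$, every representation uses a vector produced in $J$ before $s_i$. So this interval has depth at most $q-1$.

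It remains to count these intervals. For $i\ge2$, put
$$y_i=w_{t(s_i)},\qquad g_i=\ell_{t(s_i)}/v_{t(s_i)}.$$
Then $g_i(y_i)=-1$, and $g_i$ is $(1-c)^{-1}$-Lipschitz. For $i'>i$ we have $t(s_{i'})\ge s_i$, so (18) gives $0\le g_i(y_{i'})\le2d$.

Let $H_i$ be the closed $(1-c)/4$-neighborhood of ${\rm conv}\{y_{i'}:i'\ge i\}$. Then $g_i\ge-1/4$ on $H_{i+1}$, and $g_i\le2d+1/4$ on $H_i$. On the subset $y_i+(H_i-y_i)/(5d)$ of $H_i$ we thus have $g_i<-1/4$, so this subset misses $H_{i+1}$. It follows that
$${\rm vol}\,H_{i+1}\le\big(1-(5d)^{-d}\big)\,{\rm vol}\,H_i .$$
Each $H_i$ contains a ball of radius $(1-c)/4$ and lies in a ball of radius $(1-c)(Q+1/4)$. Hence each epoch has $O_d(\log(2Q))$ intervals, which completes the proof. ∎

**Remark 2.** Let $f_1,f_2$ be the functions of Theorem 4.1. The single objective $\max\{f_1,f_2\}$ has the same descent test at $0$ as the pair, and its subdifferential at $0$ is the convex hull of theirs. Nevertheless, $\mathcal P_{\rm dd}$ makes polylogarithmically many passes on the maximum and satisfies (14) on the pair. Equivalently, consider the fully corrective Frank–Wolfe iteration for the shortest vector in the convex hull of two polytopes, with the stopping tests of $\mathcal P_{\rm dd}$. Adding the best vertex of each polytope can be much slower than adding only the better of the two.

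## 5. Conclusion and discussion

We have shown that the quadratic bound for the direction search of [2, 4] cannot be replaced by a bound $C(d,m,c)(L/\delta)^e$ with an absolute exponent $e<2$. Two convex piecewise linear objectives already prevent this. The example persists on every manifold of sufficiently large dimension when $\varepsilon$ is small enough. For convex objectives in Euclidean space, sampling only the worst objective at the trial point gives a polylogarithmic bound in each fixed dimension.

The lower bound concerns this procedure, and it is not an oracle bound for all algorithms. The objectives depend on $L/\delta$, and so does the admissible radius in Corollary 4.2. The constants have not been optimized, and the example says nothing about typical performance. We have not determined the smallest dimension in which two sublinear objectives force polynomially many passes, nor the exact exponent for such objectives in a given dimension.
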